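# Tight Sample Complexity for Strategic Classification with Externalities, With and Without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hossain, Micha, Chen and Procaccia showed that a linear classifier in $d$ dimensions can be learned against agents who manipulate their features to a Nash equilibrium. Their theorem uses $\tilde O(d/\varepsilon^2)$ sampled games and requires a strongly concave potential, and they asked what can be learned without concavity. We answer this question for polynomial externalities. With $k$ agents and degree $p\ge3$, learning against the worst equilibrium takes $\Theta((kd^3\log p+\log(1/\delta))/\varepsilon^2)$ games in the worst case. For externalities that are only smooth, no finite sample need suffice. We also strengthen their theorem in its own setting. We drop the symmetry assumption, remove the factor $\log(1/\varepsilon)$ and the dependence on the largest game size, and show that the number of games needed falls as $1/k$ when no agent has much influence. A lower bound shows that this rate is optimal over a wide range of parameters.

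## 1 Introduction

People who are evaluated by a classifier adapt to it, and they rarely do so alone. When one applicant to a university inflates a credential, the risk of an audit rises for every other applicant who does the same. Hossain et al. (2025) brought such *externalities* into the strategic classification model of Hardt et al. (2016). In their model a learner commits to a linear classifier, a cohort of agents plays the resulting manipulation game, and the learner is scored at a pure Nash equilibrium. Their main theorem says that empirical risk minimization succeeds when the game has a strongly concave potential.

Consider what this promises the university. One sample is an entire admissions cycle, so the theorem asks for about $d/\varepsilon^2$ years of records, however many students apply each year. The theorem also stops applying when externalities are strong enough to create several equilibria. The audit model of Hossain et al. can lose concavity in this way, and they leave the non-concave case open. We therefore ask:

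- When can a few large cohorts take the place of many small ones?
- Is learning possible when equilibria are neither unique nor continuous in the classifier?
- How many samples are necessary in each case?

### 1.1 Our Contributions

Section 2 recalls the model, and Section 3 proves the structural facts we need about equilibria. Section 4 contains the learning guarantees. The table shows the number of games needed at constant confidence. Here $\eta$ and $\Lambda$ are Lipschitz constants, and $\kappa/k$ bounds the effect of one agent on the average loss.

| Game | Number of games, times $\varepsilon^2$ | Source |
|---|---|---|
| Strongly concave potential | $O(d\log(\lambda r(d+\eta r)/\varepsilon))$ | Hossain et al. |
| Strongly monotone | $O(d\log(2+\Lambda))$ | Theorem 1 |
| Strongly monotone, influence $\kappa$, $\Lambda\gtrsim k$ | $\Theta(\min\{1,\kappa^2/k\}\,d\log\Lambda)$ | Theorems 1, 2 |
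| Polynomial potential of degree $p$ | $\Theta(kd^3\log p)$ | Theorems 3, 4 |
| Smooth potential | can be infinite | Corollary 2 |

Large cohorts thus help the learner in the monotone case and hurt in the non-concave case. Section 5 applies the results to the two externality models of Hossain et al., and Section 6 discusses limitations.

### 1.2 Related Work

The closest result is Theorem 3 of Hossain et al. (2025). We know of no later improvement of it, and of no lower bound specific to their model. For agents who respond independently, Sundaram et al. (2023) develop a VC theory. Filmus et al. (2026) show that definability of the classifiers and manipulation sets preserves learnability, and that learnability can fail without it. Sahoo and Wager (2022) study agents who compete through a capacity constraint.

Our monotone upper bound combines two known ideas. London et al. (2013) showed that a collectively stable predictor can generalize from one large example. Perturbation bounds for strongly monotone games are classical (Dafermos, 1988), and Parise and Ozdaglar (2023) use such bounds to compare sampled games with their limit. We derive stability from the equilibrium conditions and compare finite games directly.

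Bounding VC dimension by real algebraic geometry goes back to Goldberg and Jerrum (1995). Le et al. (2026) and Nguyen and Nguyen (2026) treat general quantified polynomial formulas, the latter by block elimination. Applied to our equilibrium conditions, block elimination leads to a bound of order $kd^3\log(kdp)$. What Theorem 3 adds is the removal of the extra logarithm, through a version of the critical point method (Basu et al., 2006).

The main new construction is the matching lower bound, which must work with pairwise symmetric interactions among independently drawn agents. It borrows bit extraction from Bartlett et al. (1998) and hashing by random subset sums from Impagliazzo and Naor (1996).

## 2 Model

**Preliminaries:** We use the model of Hossain et al. (2025). Agent $i\in[k]$ has features $x_i\in[0,1]^d$ and a label $y_i\in\{\pm1\}$, drawn independently from $\mathcal D$, and reports $a_i\in[0,1]^d$. The matrices of features and reports are $X$ and $A$. The learner chooses $\omega\in\Omega=\{\omega:\|\omega\|\le r\}$ and incurs the loss $\ell(\langle\omega,a_i\rangle,y_i)\in[0,1]$ on agent $i$. Two examples are the zero-one loss $\mathbb 1[yz\le0]$ and the $\lambda$-Lipschitz *ramp loss* $\frac12-y\psi(\lambda z)$, where $\psi$ clips to $[-\frac12,\frac12]$.

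Norms of vectors and profiles are Euclidean. The letter $C$ denotes a large absolute constant, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. We take $0<\varepsilon,\delta\le1/4$ and make the usual measurability assumptions.

**Utility and Externality:** The learner knows a gain $g$, a cost $c$ and an externality $t$, where $t$ may depend on $k$. The utility of agent $i$ is
$$u_i(A)=g(x_i)\langle\omega,a_i\rangle-c(x_i,a_i)-\sum_{j\ne i}t(x_i,a_i,x_j,a_j).$$

**Game-Theoretic Model:** Let $\mathrm{NE}(X,\omega)$ be the set of pure Nash equilibria (PNE). If $t$ is symmetric in its two agents, a unilateral deviation changes $u_i$ by the same amount as the potential
$$\Phi(A)=\sum_i\big[g(x_i)\langle\omega,a_i\rangle-c(x_i,a_i)\big]-\sum_{i<j}t(x_i,a_i,x_j,a_j).$$

**Learning Problem:** A game is sampled by drawing $k\sim\mathcal K$ and then $k$ agents. Its loss is measured at the worst equilibrium:
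$$L(X,y,\omega)=\max_{A\in\mathrm{NE}(X,\omega)}\frac1k\sum_{i=1}^k\ell(\langle\omega,a_i\rangle,y_i).$$
Let $R_k(\omega)$ be the expected loss given $k$, and let $R=\mathbb E_{k\sim\mathcal K}R_k$. Let $\hat R$ be the average loss over $n$ sampled games, whose true features and labels the learner sees.

**Definition 1.** A learner, possibly randomized, is *$(\varepsilon,\delta)$-accurate* if for every $\mathcal D$ its output $\hat\omega\in\Omega$ satisfies $R(\hat\omega)\le\inf_\Omega R+\varepsilon$ with probability at least $1-\delta$.

By *ERM* we mean any learner that minimizes $\hat R$ to within $\varepsilon/2$. It succeeds whenever $\sup_\Omega|\hat R-R|\le\varepsilon/4$.

## 3 Equilibrium Properties

Each result assumes some of the following conditions, for the game sizes under consideration.

- **(M) Monotonicity.** We have $|g|\le\bar g$, and $c,t$ are continuously differentiable in the reports. For some $\mu>0$, the map $F_i(A)=\nabla_{a_i}[c(x_i,a_i)+\sum_{j\ne i}t(x_i,a_i,x_j,a_j)]$ satisfies $\langle F(A)-F(B),A-B\rangle\ge\mu\|A-B\|^2$ for all $X,A,B$.
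- **(I) Bounded influence.** We have $t=\tau/(k-1)$ for a function $\tau$ common to all sizes. Changing $(\tilde x,\tilde a)$ changes $\nabla_a\tau(x,a,\tilde x,\tilde a)$ by at most $G$ in norm.
- **(P) Polynomial potential.** The externality is symmetric, and $c,t$ are polynomials of degree at most $p$ in the reports, where $p\ge2$. The coefficients may depend arbitrarily on the true features.

For symmetric $t$, the inequality in (M) says that $\Phi$ is $\mu$-strongly concave. This is the curvature bound on which the constant $\eta$ of Hossain et al. rests. Condition (M) itself requires neither symmetry nor a potential. The scaling in (I) is the one used in their examples, and for a single size $k$ it is only a choice of units. Define
$$\Lambda=\lambda r\Big(\sqrt d+\frac{r\bar g}{\mu}\Big),\qquad \kappa=1+\frac{\lambda rG}{\mu}.$$

Under (M), each utility is concave in the agent's own report, and there is exactly one PNE (Rosen, 1965). It is characterized by
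$$\langle F_i(A)-g(x_i)\omega,\;b-a_i\rangle\ge0\quad\text{for all }i\text{ and }b\in[0,1]^d.\tag{1}$$
Our first lemma shows that the loss is stable under changes of the classifier, of one agent, and of the game size.

**Lemma 1.** *Assume (M), and let $\ell$ be $\lambda$-Lipschitz in the score.*

*(a) The loss $L$ is $(\Lambda/r)$-Lipschitz in $\omega$.*

*(b) Under (I), replacing one of $k\ge2$ agents changes $L$ by at most $\kappa/k$.*

*(c) Under (I), $|R_m(\omega)-R_k(\omega)|\le\kappa/\sqrt m$ for $2\le m\le k$.*

*Proof.* Let $A$ be the PNE at $(X,\omega)$. Suppose that a profile $B$ and vectors $e_i$ satisfy $\langle F_i(B)-e_i-g(x_i)\omega,a_i-b_i\rangle\ge0$ for all $i$. Adding (1) and summing gives $\mu\|A-B\|^2\le\langle e,B-A\rangle$. Hence
$$\frac1k\sum_i\|a_i-b_i\|\le\frac{\|A-B\|}{\sqrt k}\le\frac{\|e\|}{\mu\sqrt k}.\tag{2}$$

(a) Take $B$ to be the PNE at $\omega'$, with $e_i=g(x_i)(\omega'-\omega)$. Combine (2) with $|\langle\omega,a_i\rangle-\langle\omega',b_i\rangle|\le\sqrt d\,\|\omega-\omega'\|+r\|a_i-b_i\|$.

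(b) Let $A'$ be the PNE after agent $j$ is replaced, and let $F'$ be the new map. Let $B$ agree with $A'$ except that $b_j=a_j$. Take $e_j=0$ and $e_i=F_i(B)-F'_i(A')$ for $i\ne j$, so that $\|e_i\|\le G/(k-1)$. Then
$$\sum_{i\ne j}\|a_i-a_i'\|\le\sqrt{k-1}\,\|A-B\|\le G/\mu.$$
The total loss of these agents changes by at most $\lambda rG/\mu$, and that of agent $j$ by at most $1$.

(c) Sample a game of size $k$ with PNE $A$, and independently choose a uniform $m$-subset $S$ of its agents. These agents form a correctly distributed game of size $m$. Call its map $F^S$, and put $e_i=F^S_i(A_S)-F_i(A)$ for $i\in S$.

Given $X$ and $i\in S$, the vector $e_i$ is the error of a mean of $m-1$ vectors sampled without replacement from $k-1$ vectors. That population has diameter at most $G$, and so variance at most $G^2/2$. Thus $\mathbb E\|e_i\|^2\le G^2/(2(m-1))\le G^2/m$, and $\mathbb E\|e\|\le G$.

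Apply (2) in the smaller game with $B=A_S$. Its PNE is at expected average distance at most $G/(\mu\sqrt m)$ from $A_S$. The expected average loss of $A_S$ is $R_k(\omega)$, and the claim follows. ∎

Under (P), a PNE exists because $\Phi$ has a maximizer, but equilibria can appear and disappear as $\omega$ moves. We control them algebraically. Say that a continuous function $f$ has *degree at most $D$* if $q(u,f(u))\equiv0$ for some nonzero real polynomial $q$ of total degree at most $D$.

We use three facts from Heintz (1983). In them, the degree of a complex algebraic set is the sum of the degrees of its irreducible components.

- A common zero set of nonconstant polynomials has degree at most the product of their degrees.
- The Zariski closure of a linear projection has degree at most that of the original set.
- A proper algebraic subset of degree $E$ lies in the zero set of a nonzero polynomial of degree at most $E$.

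**Lemma 2.** *Let $f_1,\dots,f_s:\mathbb R^N\times[0,1]^m\to\mathbb R$ be continuous and of degree at most $D$, where $D\ge2$. Then $H(u)=\max_{a}\min_if_i(u,a)$ is continuous and has degree at most $D^{3(m+s)}$.*

*Proof.* Continuity follows from compactness of the cube. Let $q_i(u,a,z)$ witness the degree of $f_i$. Put $Q=\prod_iq_i$ and $f=\min_if_i$, so that $Q(u,a,f(u,a))=0$.

For each of the $3^m$ faces of the cube, consider the complex points $(u,z,a,w,v)$ with $a$ in the affine span of the face and
$$w_iq_i=1\ \ (i\le s),\qquad\sum_iw_i\,\partial_{a_l}q_i=0\ \ (a_l\text{ free on the face}),\qquad v=Q.$$
These sets have total degree at most $3^m(D+1)^sD^m\cdot sD\le D^{3(m+s)}$. On each of them, $v$ is a nonzero critical value of $Q(u,\cdot,z)$ restricted to the span.

A complex polynomial has finitely many critical values. The projection of these sets to $(u,z,v)$ therefore has dimension at most $N+1$, and it lies in the zero set of a nonzero polynomial $\Delta$ of degree at most $D^{3(m+s)}$. We need only the real points, so by taking a real or imaginary part we may assume $\Delta$ is real. Since $v\ne0$ on the sets, we may divide by a power of $v$ and assume $\Delta(u,z,0)\not\equiv0$.

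Fix $u$ with $Q(u,\cdot,\cdot)\not\equiv0$. For all but finitely many $z<H(u)$, the polynomial $Q(u,\cdot,z)$ is nonzero. The compact set $\{a:f(u,a)\ge z\}$ has nonempty interior, so $|Q(u,\cdot,z)|$ attains a positive maximum on it, at some point $a_z$. Positivity forces $f(u,a_z)>z$. Thus $a_z$ is a local maximum of $|Q|$ on the cube, and a critical point on the smallest face containing it. Therefore $\Delta(u,z,Q(u,a_z,z))=0$.

Let $z\uparrow H(u)$ along a sequence with $a_z\to a$. Then $f(u,a)=H(u)$, so $Q(u,a_z,z)\to0$ and $\Delta(u,H(u),0)=0$. This holds for a dense set of $u$, and hence for all $u$. ∎

## 4 Learning and Generalization

The guarantee we improve is Theorem 3 of Hossain et al. (2025). For a strongly concave potential and a $\lambda$-Lipschitz loss, their covering argument shows that ERM is accurate with
$$n=O\Big(\frac1{\varepsilon^2}\Big[d\log\frac{\lambda r(d+\eta r)}{\varepsilon}+\log\frac1\delta\Big]\Big).\tag{3}$$
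(Their printed statement attaches $\varepsilon^{-2}$ to one term only. The Hoeffding step in their proof needs it on both.) The constant $\eta$, taken over all feature profiles, is at least $\sqrt{k_{\max}}\,\bar g/\mu$, where $k_{\max}$ is the largest game size. The proofs for this section are in Appendix A.

### 4.1 Monotone Games

**Theorem 1.** *Assume (M), and let $\ell$ be $\lambda$-Lipschitz. If (I) holds and the smallest size $k_{\min}$ in the support of $\mathcal K$ is at least $2$, put $v=\min\{1,\kappa^2/k_{\min}\}$. Otherwise put $v=1$. Then ERM is $(\varepsilon,\delta)$-accurate whenever*
$$n\ge\frac{Cv}{\varepsilon^2}\Big[d\log\Big(2+\frac{\Lambda}{\max\{\varepsilon,\sqrt v\}}\Big)+\log\frac1\delta\Big].$$

Already with $v=1$, this removes $\varepsilon$ and $k_{\max}$ from the logarithm in (3), and it allows unbounded game sizes. With bounded influence it saves a further factor of about $k_{\min}/\kappa^2$, so a single large game can suffice. The training set can even be smaller than one game.

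**Corollary 1.** *Assume (M) and (I) for all sizes at least $2$, let $\ell$ be $\lambda$-Lipschitz, and let every game have $k\ge2$ agents. Whatever the value of $k$, there is an $(\varepsilon,\delta)$-accurate learner that uses $O(\kappa^2\varepsilon^{-2}[d\log(2+\Lambda/\varepsilon)+\log(1/\delta)])$ labeled individuals.*

The lower bound holds under the strictest assumptions of Hossain et al., their Conditions 1–3. These require a cost $\alpha\|a-x\|^2$ and a smooth, symmetric, convex externality.

**Theorem 2.** *Let $d,k,\kappa\ge2$, $v=\min\{1,\kappa^2/k\}$ and $\Lambda\ge C\sqrt{vk}$. There is a $k$-agent game satisfying those conditions, together with a ramp loss, for which (M) and (I) hold with parameters $\Lambda$ and $\kappa$, and such that for $\varepsilon\le1/C$ every $(\varepsilon,\delta)$-accurate learner needs*
$$n\gtrsim\frac v{\varepsilon^2}\Big[d\log\frac{\Lambda}{\sqrt{vk}}+\log\frac1\delta\Big].$$

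The two theorems differ only inside the logarithm. For $\Lambda\ge Ck$ they agree, and the worst-case sample complexity is $\Theta(\lceil v\varepsilon^{-2}(d\log\Lambda+\log(1/\delta))\rceil)$.

### 4.2 Non-Concave Potentials

We now make no assumption on curvature or on the size of the externality.

**Theorem 3.** *Assume (P), and let every game have at most $k$ agents. Suppose that for each label $\ell$ is continuous and piecewise linear with at most $b$ pieces. Then ERM is $(\varepsilon,\delta)$-accurate whenever*
$$n\ge\frac C{\varepsilon^2}\Big[kd^3\log p+kd^2\log b+\log\frac1\delta\Big].$$
*The same holds for the zero-one loss with $b=2$, and for every $\lambda$-Lipschitz loss with $b=2+\lambda r\sqrt d/\varepsilon$.*

The proof applies Lemma 2 twice, once to deviations and once to profiles. A classifier has only $d$ parameters, so the factor $kd^3$ might appear to be an artifact. It is in fact necessary.

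**Theorem 4.** *Let $k\ge4$, $d\ge C$, $p\ge3$ and $r=1$. There is a $k$-agent game satisfying (P), with cost $\|a-x\|^2$, such that for $\varepsilon\le1/C$ every $(\varepsilon,\delta)$-accurate learner needs*
$$n\gtrsim\frac{kd^3\log p+\log(1/\delta)}{\varepsilon^2}.$$
*This holds both for the zero-one loss and for the ramp loss with $\lambda=3$.*

In the construction, the absence of a profitable deviation for one agent certifies that $\Theta(d)$ coordinates of another agent each encode an integer with $\Theta(d\log p)$ bits. A cohort can then assemble an integer with $\Theta(kd^2\log p)$ bits and compare it with a multiple of any of $d-2$ weights of the classifier. The comparison decides whether there is an equilibrium in which negative agents imitate positive ones. Letting $p$ grow shows that smoothness cannot replace (P).

**Corollary 2.** *For $k\ge4$ and $d\ge C$, there is a game with quadratic cost, $C^\infty$ gain and symmetric $C^\infty$ externality in which, for either of these losses, no learner is $(1/C,1/4)$-accurate at any finite sample size.*

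## 5 Models of Externality

Hossain et al. (2025) propose two models, both with cost $\alpha\|a-x\|^2$ and $t=\tau/(k-1)$. The *proportional* externality describes audit risk and has
$$\tau=\beta\sum_l(a_l-x_l)^2(\tilde a_l-\tilde x_l)^2.$$
The *congestion* externality describes competition for resources and has
$$\tau=\beta\sum_l\exp(-(a_l-\tilde a_l)^2).$$
The following is proved in Appendix B.

**Proposition 1.** *For $\beta\ge0$, both models satisfy (I) with $G=2\beta\sqrt d$. With bounded gains, (M) holds at every size $k\ge2$ in the following ranges: with $\mu=2(\alpha-\beta)$ for the proportional model when $\beta<\alpha$, and with $\mu=2\alpha-4\beta$ for the congestion model when $\beta<\alpha/2$.*

In these ranges, Corollary 1 needs a number of labeled individuals that is independent of $k$, whereas the number required by (3) grows at least linearly in $k$. The proportional model also satisfies (P) with $p=4$ for every $\beta$. It is therefore learnable at any strength of the externality, even under the zero-one loss.

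## 6 Discussion

Concavity is not necessary for learning against equilibrium manipulation, but it changes the role of the cohort size. Up to logarithms, the worst-case number of games scales as $1/k$ for monotone games with bounded influence, as a constant for general monotone games, and as $k$ for polynomial potentials.

Our guarantees are statistical, and we do not claim that ERM is efficient. The lower bounds concern specially designed games and learners that output a classifier in $\Omega$. The game in Theorem 4 also relies on indifference, on agents with zero gain, and on the worst-equilibrium objective. Natural models may be easier. The exact rate for the proportional model with $\beta\ge\alpha$ remains open, as does the exact monotone rate when $\Lambda$ is small compared with $k$.

## A Section 4 Proofs

### Proof of Theorem 1

We first show that $\mathbb Ee^{s(L-R)}\le e^{vs^2}$ for each $\omega$ and all real $s$. For $v=1$ this follows from Hoeffding's lemma. Otherwise, Lemma 1(b) and the bounded differences inequality give
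$$\mathbb E[e^{s(L-R_k)}\mid k]\le e^{s^2\kappa^2/(8k)}.$$
By Lemma 1(c), the random variable $R_k$ lies in an interval of length $2\kappa/\sqrt{k_{\min}}$. Hence $\mathbb Ee^{s(R_k-R)}\le e^{s^2\kappa^2/(2k_{\min})}$, and the two bounds together give the claim.

Put $Z=\hat R-R$ and $\zeta=\max\{\varepsilon,\sqrt v\}$, and let $B$ be the bracketed quantity in the theorem. For $j\ge0$, take a net $\mathcal N_j\subset\Omega$ of radius $2^{-j}r\zeta/(16\Lambda)$ with $\log|\mathcal N_j|\lesssim(j+1)B$. By a Chernoff bound and a union bound, $|Z|\lesssim\sqrt{vB/n}$ on $\mathcal N_0$ with probability at least $1-\delta/2$.

If $\zeta=\varepsilon$, Lemma 1(a) shows that moving to the nearest point of $\mathcal N_0$ changes $Z$ by at most $\varepsilon/8$. Thus $\sup|Z|\le\varepsilon/4$.

If $\zeta=\sqrt v$, we chain. For $j\ge1$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Along such a link, the loss of any game changes by at most $2^{-j}\sqrt v$. By Hoeffding's inequality, with probability at least $1-2^{-j-1}\delta$, all increments of $Z$ at level $j$ are $\lesssim2^{-j}\sqrt{jB/n}$. Summing over $j$ and using the continuity of $Z$ gives $\sup|Z|\lesssim\sqrt{vB/n}$. This is at most $\varepsilon/4$ for large $C$. ∎

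### Proof of Corollary 1

Given $N$ individuals, put $m=\min\{k,N\}$ and form $\lfloor N/m\rfloor\ge N/(2m)$ games of size $m$. By Theorem 1, ERM finds an $\varepsilon/2$-minimizer of $R_m$ with probability at least $1-\delta$. If $m<k$, Lemma 1(c) gives $\sup|R_m-R_k|\le\kappa/\sqrt N\le\varepsilon/4$. ∎

### A Testing Lemma

Both lower bounds end with the same standard change of measure. Consider distributions $\mathcal D_\sigma$, for $\sigma\in\{\pm1\}^m$, of the following form. An agent is *marked* with probability $\pi_0$. A marked agent carries a uniform index $\iota\in[m]$ and a sign $\xi$ with $\mathbb E[\xi\mid\iota]=\gamma\sigma_\iota$, where $0<\gamma\le1/2$. Nothing else depends on $\sigma$.

**Lemma 3.** *Let $c_0^2m\ge6$. Suppose that $\hat\sigma\in\{\pm1\}^m$ is computed from $N$ agents, and that under each $\mathcal D_\sigma$ we have $|\langle\sigma,\hat\sigma\rangle|\ge c_0m$ with probability at least $1-\delta$. Then $N\pi_0\gamma^2\gtrsim c_0^2m+\log(1/\delta)$.*

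*Proof.* Let $\mathcal D_0$ be the distribution with unbiased signs. Average over uniform $\sigma$ and apply Hoeffding's inequality. For some $\sigma$, the event $|\langle\sigma,\hat\sigma\rangle|\ge c_0m$ then has probability $p_0\le2e^{-c_0^2m/2}<1/4$ under $\mathcal D_0$. Under $\mathcal D_\sigma$ it has probability $p_1\ge1-\delta$.

The symmetrized KL divergence per agent is $\pi_0\frac\gamma2\log\frac{1+\gamma}{1-\gamma}\le2\pi_0\gamma^2$. By data processing,
$$2N\pi_0\gamma^2\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac12\Big(\frac{c_0^2m}2+\log\frac1\delta-\log\frac{32}9\Big)\ge\frac{c_0^2m}8+\frac12\log\frac1\delta.\qquad∎$$

### Proof of Theorem 2

Put $s=\frac12\min\{\kappa-1,\sqrt{k-1}\}$, so that $s\ge\frac12$ and $s^2\asymp vk$. Let $r=1$, $\lambda=\Lambda/(3\sqrt d)$ and $\rho=3s/\Lambda$. Then $\lambda\sqrt d\,\rho=s$, and $\rho$ is small when $C$ is large. Write reports as $a=\frac12\mathbf 1+\sqrt d\,z$, with $z$ in the cube $K=\{\|z\|_\infty\le1/(2\sqrt d)\}$. Let $e=\mathbf 1/\sqrt d$.

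*A family of classifiers.* Take $u'\in d^{-1/2}[\frac1{16},\frac18]^{\lfloor d/2\rfloor}$ and let $u=(u',-u')$, padded with a zero if $d$ is odd. Set $\omega=u-oe$, where $o=\frac14-(\frac1{16}-\|u\|^2)^{1/2}\le\frac1{16}$. Since $u\perp e$ and $\|u\|^2+o^2=o/2$,
$$\langle\omega,\tfrac12e+\omega\rangle=0,\qquad\tfrac1{384}\le\|\omega\|^2\le\tfrac1{32},\qquad2\omega\in K.$$
By comparing volumes, the cube of vectors $u'$ contains a $6\rho$-separated set of size at least $(c_1/\rho)^{\lfloor d/2\rfloor}$, for an absolute $c_1>0$. We thus obtain $6\rho$-separated classifiers $\omega_w$ indexed by $w\in\{\pm1\}^m$, where $m\gtrsim d\log(\Lambda/\sqrt{vk})$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\phi_w(z)=\langle\omega_w,z-\omega_w\rangle\,\chi(\|z-\omega_w\|/\rho).$$
These functions have disjoint supports. For an absolute $C_0\ge1$, they satisfy $\|\nabla\phi_w\|\le C_0$ and $\|\nabla^2\phi_w\|_{\rm op}\le C_0/\rho$. Put $\theta=\rho/(2C_0)$.

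*The game.* Assign a distinct feature vector to each triple $(y,\iota,\xi)\in\{\pm1\}\times[m]\times\{\pm1\}$. Choose smooth functions $Y,M_w:[0,1]^d\to[-1,1]$ that take the values $y$ and $\xi w_\iota$ at that vector. Let $g=1/\sqrt d$ and $c=\|a-x\|^2/(4d)$, and set
$$\tau=\Psi(x,a,\tilde x)+\Psi(\tilde x,\tilde a,x),\qquad\Psi(x,a,\tilde x)=\tfrac12\|z\|^2-c(x,a)-\theta Y(x)\sum_wM_w(\tilde x)\phi_w(z).$$
The Hessian of $\Psi$ in $z$ is at least $(1-\frac12-\frac12)I=0$, so $\tau$ is smooth, symmetric and convex. Condition (M) holds with $\mu=1/(2d)$, which gives the prescribed $\Lambda$. Condition (I) holds with any $G\ge\rho/\sqrt d$. At $G=\rho/\sqrt d$ we have $\lambda G/\mu=2s\le\kappa-1$, so the prescribed $\kappa$ is admissible.

In $\mathcal D_\sigma$, every agent is marked, and the label is an independent uniform sign.

*The risk of an arbitrary classifier.* Agent $i$ minimizes
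$$\tfrac12\|z-\omega\|^2-\theta y_i\sum_wS_{iw}\phi_w(z)\quad\text{over }K,\qquad S_{iw}=\frac1{k-1}\sum_{j\ne i}\xi_jw_{\iota_j}.$$
The second term has gradient of norm at most $\rho/2$, so the minimizer is within $\rho/2$ of the projection of $\omega$ onto $K$. This ball meets the support of at most one $\phi_w$. Call that index $\hat\sigma(\omega)$, choosing it arbitrarily if there is none, and let $S=S_{i\hat\sigma(\omega)}$.

The report then minimizes $\frac12\|z-\omega\|^2-\theta y_iS\phi_{\hat\sigma(\omega)}(z)$. This objective is $\frac12$-strongly convex, so its minimizer is $\rho$-Lipschitz in $y_iS$. Hence $\psi(\lambda\langle\omega,a_i\rangle)=h(y_iS)$ for an $s$-Lipschitz function $h$ depending only on $\omega$, and
$$R(\omega)=\tfrac12-\tfrac12\mathbb E[h(S)-h(-S)].$$
Coupling the signs monotonically couples the laws of $S$ and $-S$ at expected distance $2|\mathbb ES|$. Therefore
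$$R(\omega)\ge\tfrac12-s\gamma\,|\langle\sigma,\hat\sigma(\omega)\rangle|/m.\tag{4}$$

*The risk of $\omega_\sigma$.* Here the minimizer is $(1+\theta y_iS)\omega_\sigma$. Thus $R(\omega_\sigma)=\frac12-\mathbb E\psi(s'S)$, where $s'=s\|\omega_\sigma\|^2/(2C_0)$ satisfies $s\lesssim s'\le s/64$. The variable $S$ is an average of $k-1$ independent signs of mean $\gamma$.

Suppose $s\gamma\le1$, and let the common mean $b$ of these signs range over $[0,\gamma]$. Let $S'$ be $S$ with one summand deleted, and let $\epsilon_1=1/(k-1)$. Then
$$\frac{\mathrm d}{\mathrm db}\mathbb E\psi(s'S)=\frac{\mathbb E[\psi(s'(S'+\epsilon_1))-\psi(s'(S'-\epsilon_1))]}{2\epsilon_1}\ge s'\,\mathbb P\big(s'(|S'|+\epsilon_1)\le\tfrac12\big)\ge\frac{s'}2.$$
The last step is Markov's inequality, since $s'\mathbb E(|S'|+\epsilon_1)\le s'(\gamma+2/\sqrt{k-1})\le1/32$. The expectation $\mathbb E\psi(s'S)$ vanishes at $b=0$. So $R(\omega_\sigma)\le\frac12-2c_0s\gamma$ for an absolute $c_0>0$.

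Take $\gamma=\varepsilon/(c_0s)$, which is admissible for $\varepsilon\le c_0/4$. By (4), every $\varepsilon$-optimal $\omega$ has $|\langle\sigma,\hat\sigma(\omega)\rangle|\ge c_0m$. For large $C$ we have $c_0^2m\ge6$. Lemma 3 with $N=nk$ and $\pi_0=1$ gives $nk\varepsilon^2/s^2\gtrsim m+\log(1/\delta)$, as required. ∎

### Proof of Theorem 3

A class of $[0,1]$-valued functions of pseudo-dimension $M$ has uniform deviation at most $\varepsilon/8$, with probability $1-\delta$, once $n\ge C(M+\log(1/\delta))/\varepsilon^2$ (Li et al., 2001). We bound the pseudo-dimension of $\{L(\cdot,\omega):\omega\in\Omega\}$.

Fix a game with $k'\le k$ agents and a threshold $\vartheta$. By Lemma 2, the regret
$$\mathrm{reg}_i(\omega,A)=\max_{a\in[0,1]^d}\big[u_i(a,A_{-i})-u_i(A)\big]$$
has degree at most $p^{3(d+1)}$.

For $h_i\in[0,1]$, put $\varphi_i=\ell(\langle\omega,a_i\rangle,y_i)-h_i$ if $\ell$ is piecewise linear. For the zero-one loss, put $\varphi_i=\max\{-h_i,-y_i\langle\omega,a_i\rangle\}$. In both cases $\varphi_i$ is continuous, has degree at most $2b$, and is nonnegative exactly when agent $i$'s loss is at least $h_i$. So $L\ge\vartheta$ if and only if $H(\omega)\ge0$, where
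$$H(\omega)=\max_{A,h}\ \min\Big\{\min_i(-\mathrm{reg}_i),\ \min_i\varphi_i,\ \frac1{k'}\sum_ih_i-\vartheta\Big\}.$$
Apply Lemma 2 with $m=k'(d+1)$ and $s=2k'+1$. The function $H$ is continuous and has degree at most some $E\ge2$ with $\log E\lesssim kd(d\log p+\log b)$.

Suppose that $M$ games with thresholds are shattered. Let $H_1,\dots,H_M$ be their functions, let $\Delta_1,\dots,\Delta_M$ witness their degrees, and fix $2^M$ classifiers that realize all patterns. Choose $\epsilon_0>0$ so that every negative value of an $H_j$ at these classifiers is below $-\epsilon_0$, and so that $\Delta=\prod_j\Delta_j(\cdot,-\epsilon_0)$ is not the zero polynomial.

Perturb the classifiers in $\mathbb R^d$ off the zero set of $\Delta$, keeping the signs of all $H_j+\epsilon_0$. These signs are constant on each connected component of $\{\Delta\ne0\}$, so there are at least $2^M$ components.

The set $\{\Delta\ne0\}$ is homeomorphic to $\{(\omega,w):w\Delta(\omega)=1\}$. A real algebraic set in $\mathbb R^{d+1}$ defined in degree $D$ has at most $D(2D-1)^d$ components (Milnor, 1964). Hence $2^M\le(3ME)^{d+1}$, and
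$$M\lesssim d\log(dE)\lesssim kd^2(d\log p+\log b).$$

Finally, on $[-r\sqrt d,r\sqrt d]$ a $\lambda$-Lipschitz loss is within $\varepsilon/16$ of a piecewise linear loss with $O(1+\lambda r\sqrt d/\varepsilon)$ pieces. Exchanging the two losses changes $\hat R-R$ by at most $\varepsilon/8$. ∎

### Proof of Theorem 4

Set
$$q=\lfloor(d-2)/9\rfloor,\quad B=\max\{2,\lfloor(p+1)/4\rfloor\},\quad Q=B^q,\quad U=Q+Q^2+\dots+Q^q.$$
Let $k_0=\max\{2,\lceil k/44\rceil\}$. Choose a prime $P\in[U^{k_0}/2,U^{k_0}]$, so that $P>U$. Put $J=\lfloor\log_2((P-3)/(6d))\rfloor$. For $d\ge C$,
$$m:=(d-2)J\gtrsim kd^3\log p.$$

**Step 1: An integrality test.** Call $z\in[0,1]$ *valid* if $Qz$ is an integer. We construct a polynomial $W$ of degree at most $p-1$ such that
$$z\text{ is valid}\iff W(z,b)\le0\text{ for all }b\in[0,1]^q.\tag{5}$$
Take polynomials $f_0,\dots,f_{B-1}$ that are nonnegative on $[0,1]$, sum to $1$, and each take the value $1$ somewhere on $[0,1]$. For $B=2$ use $1-b$ and $b$. For $B\ge3$ use the Hermite–Fejér fundamental polynomials at the $B$ Chebyshev nodes, rescaled to $[0,1]$. They have these properties and degree at most $2B-1$ (Fejér, 1916).

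Let $N_b$ be a random integer with $q$ independent base-$B$ digits, where the $j$th digit equals $i$ with probability $f_i(b_j)$. Define
$$W(z,b)=\mathbb E\big[(Qz-N_b)(N_b+1-Qz)\big].$$
Each term of the expansion involves at most two digits. So $W$ has degree at most $2$ if $B=2$, and at most $4B-2\le p-1$ otherwise.

If $z$ is valid, the product is never positive. If $z$ is not valid, choose $b$ so that $N_b=\lfloor Qz\rfloor$ with certainty, which makes $W$ positive. This proves (5).

**Step 2: The game.** There are three roles, each with finitely many types.

- A *worker* has a label $y$, a slot in $[k]$ and a weight $w\in\{0,\dots,P-1\}$. After the first two coordinates, its report contains *digits* $z\in[0,1]^{4q}$, *flags* $\theta\in[0,1]^{4q}$ and a vector $b\in[0,1]^q$.
- A *reader* has label $+1$.
- A *judge* has label $+1$, an index $(l,j)\in\{3,\dots,d\}\times[J]$ and a sign $\xi$. After the first two coordinates, its report contains an *alarm* $h\in[0,1]$ and multipliers $\nu\in[0,1]^4$.

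For a worker, let $n_e=\sum_{i=1}^qQ^iz_{(e-1)q+i}$ for $e=1,\dots,4$. Its *contribution* is
$$V=w(n_1-n_2)+P(n_3-n_4).$$
As the digits range over valid values, each $n_e$ ranges over $\{0,\dots,U\}$. If all digits are equal, then $V=0$. Let $S_i$ be the set of other workers in the slot of worker $i$, and call $i$ *paired* if $|S_i|=1$.

For a judge of type $(l,j,\xi)$, put $\Xi=6d\,2^j\sum_{\text{readers }i}a_{il}+1+(1+\xi)/4$ and
$$K_1=\Xi-\sum_{\text{workers }i}V_i,\qquad K_2=-K_1-\tfrac12,\qquad K_3=\#\text{readers}-1,\qquad K_4=-K_3.$$
Readers have gain $\frac12$, and all other agents have gain $0$. The potential is
$$\begin{aligned}\Phi={}&\sum_{\text{readers}}\Big[\tfrac12\langle\omega,a\rangle-\tfrac12\|a-\tfrac12\mathbf 1\|^2\Big]\\
&+\sum_{\text{workers }i}\Big[y_ia_{i1}+a_{i2}+(|S_i|-1)\sum_{e=1}^{4q}z_{ie}+\sum_{i'\in S_i}\sum_{e=1}^{4q}\theta_{ie}W(z_{i'e},b_i)\Big]\\
&+\sum_{\text{judges}}\Big[a_1+\sum_{e=1}^4\nu_eK_e+h(2-h)\sum_{\text{negative workers }i}a_{i1}\\
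&\qquad\qquad-h\Big(\|\nu\|^2+\sum_{\text{workers }i}\|\theta_i\|^2+2k(\#\text{judges}-1)\Big)\Big].\end{aligned}$$

Write each count as a sum over agents. Apart from the gain term, $\Phi$ then takes the form $\sum_i\phi_1(x_i,a_i)+\sum_{i<j}\phi_2(x_i,a_i,x_j,a_j)$. Here $\phi_2$ is symmetric, and both functions have degree at most $p$ in the reports. Assign distinct feature vectors to the types, and extend the gain and the coefficients smoothly to all features. With $c=\|a-x\|^2$ and
$$t=-\phi_2-\frac{(\phi_1+c)(x,a)+(\phi_1+c)(\tilde x,\tilde a)}{k-1},\tag{6}$$
we obtain a game that satisfies (P) and has potential $\Phi$.

**Step 3: The equilibria.** For $\omega\in\Omega$, define the interval
$$I_{l,j,\xi}(\omega)=3d\,2^j(1+\omega_l)+1+\tfrac{1+\xi}4+[0,\tfrac12]\ \subseteq\ [1,P-1].$$
Call an integer *representable* if it equals the total contribution of the paired workers for some choice of valid digits. Call a game *triggered* if it has exactly one reader, exactly one judge, and a representable integer in that judge's interval. This property does not involve the workers' labels.

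*Claim A. If a negative worker has $a_{i1}>0$ in some PNE, then the game is triggered.*

The coefficient of $a_{i1}$ in $\Phi$ is $-1+\sum_{\text{judges}}h(2-h)$, and it must be nonnegative. With two or more judges, each has $\partial_h\Phi\le2(k-2)-2k<0$ and so chooses $h=0$. Hence there is exactly one judge, and it has $h=1$.

Optimality of $h=1$ requires $0\le\partial_h\Phi=-\|\nu\|^2-\sum_i\|\theta_i\|^2$, so all multipliers and flags vanish. Optimality of $\nu=0$ then requires $K_e\le0$ for all $e$. Thus there is exactly one reader. Since $\nu=0$, the reader reports $(\mathbf 1+\omega)/2$, and so $\sum_iV_i\in I_{l,j,\xi}(\omega)$.

Each digit of worker $i$ now enters $\Phi$ linearly, with coefficient $|S_i|-1$. An unpaired worker therefore sets all its digits to $0$ or all to $1$, and contributes nothing. Suppose $i'$ is paired with $i$. By choosing any $b$ and raising one flag to $\epsilon$, worker $i$ would gain $\epsilon W(z_{i'e},b)-\epsilon^2$. No such deviation is profitable, so by (5) the digits of $i'$ are valid. This proves Claim A.

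*Claim B. A triggered game has a PNE that does not depend on the workers' labels.*

Let the reader report $(\mathbf 1+\omega)/2$, and let everyone else set $a_1=a_2=1$. Set $h=1$. Give the paired workers valid digits that represent the integer. Give an unpaired worker all digits $0$ if it is alone in its slot, and all digits $1$ otherwise. Set every remaining coordinate to $0$.

All $K_e$ are nonpositive and do not depend on the judge's report, so the judge maximizes each of its terms. The reader is optimal because $\nu=0$. For a worker, $a_1$ has coefficient $0$ or $1$, $a_2$ has coefficient $1$, and each digit has coefficient $|S_i|-1$. Its flag terms cannot be made positive, because all digits are valid. So every agent plays a global best response, which proves Claim B.

**Step 4: The risk.** In $\mathcal D_\sigma$, an agent is a judge with probability $1/k$, a reader with probability $1/k$, and otherwise a worker. A worker's label, slot and weight are independent and uniform. The judges are the marked agents of Lemma 3, with the $m$ indices $(l,j)$.

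Both losses satisfy $\ell(z,1)+\ell(z,-1)\ge1$. Averaging Claim B over the labels of the $k-2$ workers gives, for every $\omega\in\Omega$,
$$R(\omega)\ge\frac{k-2}{2k}\,\mathbb P(\text{triggered}).\tag{7}$$

Call $\omega$ *special* if $\omega_1=\frac23$, $\omega_2=-\frac13$ and $\omega_l\in[0,1/(6d)]$ for all $l\ge3$. Such an $\omega$ lies in $\Omega$. In every PNE for it, the following hold.

- Judges and positive workers have $a_1=1$, and readers have $(a_1,a_2)=(\frac56,\frac13)$. They all score at least $\frac13$ and have zero loss.
- Negative workers have $a_2=1$. By Claim A, unless the game is triggered they also have $a_1=0$. They then score at most $-\frac16$ and have zero loss.

So (7) is an equality for special $\omega$.

**Step 5: The probability of triggering.** Suppose there are $k'$ paired workers. An integer $T\in[1,P-1]$ is representable if and only if
$$\sum_{i\text{ paired}}w_is_i\equiv T\pmod P\quad\text{for some integers }|s_i|\le U.$$
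Necessity is clear. For sufficiency, the integer $(T-\sum_iw_is_i)/P$ has absolute value at most $k'U$, so the terms $n_3-n_4$ can supply it.

Multiplying all weights by a nonzero residue preserves their law. Hence, given the roles and slots, all such $T$ are representable with the same probability. In particular,
$$\pi_*=\mathbb P(\text{exactly one judge, exactly one reader, and }T\text{ representable})$$
depends on neither $T$ nor $\sigma$. Each interval contains at most one integer, so
$$\mathbb P(\text{triggered})=\pi_*\,\mathbb P_{l,j,\xi}\big(I_{l,j,\xi}(\omega)\cap\mathbb Z\ne\emptyset\big).\tag{8}$$

We show that $\pi_*\gtrsim1$. There is exactly one judge and exactly one reader with probability $(1-1/k)(1-2/k)^{k-2}\ge\frac34e^{-2}$. Given this, each worker is paired with probability $\frac{k-3}k(1-1/k)^{k-4}\ge1/(4e)$. So $\mathbb Ek'\ge k/22$, and $k'\ge k/44$ with probability at least $1/44$. Since $k'$ is even, this event implies $k'\ge k_0$.

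Condition on such a set of paired workers, and draw two independent uniform vectors $s,s'\in\{1,\dots,U\}^{k'}$. Because $P>U$ is prime, their weighted sums agree modulo $P$ with probability at most $U^{-k'}+1/P\le2/P$, averaged over the weights. For fixed weights, the number of residues attained is at least the reciprocal of the collision probability. By Jensen's inequality, its expectation is at least $P/2$. Each nonzero residue is therefore representable with probability at least $(P/2-1)/(P-1)\ge1/4$. This gives $\pi_*\gtrsim1$.

**Step 6: Reduction to testing.** The intervals $I_{l,j,-1}(\omega)$ and $I_{l,j,1}(\omega)$ together form a closed interval of length $1$. Let $\hat\sigma_{lj}(\omega)$ be a sign whose interval contains an integer. Put $\pi_1=\pi_*(k-2)/(4k)\gtrsim1$. By (7) and (8),
$$R(\omega)\ge\pi_1\big(1+\gamma\langle\sigma,\hat\sigma(\omega)\rangle/m\big).$$

Now take the special classifier with
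$$6d\,\omega_l=\sum_{j=1}^J\frac{1+\sigma_{lj}}2\,2^{-j}+2^{-J-1}\qquad(l\ge3).$$
The fractional part of $3d\,2^j\omega_l$ lies in $(\frac12,1)$ if $\sigma_{lj}=1$, and in $(0,\frac12)$ otherwise. So $I_{l,j,\xi}$ contains an integer exactly when $\xi=-\sigma_{lj}$, and this classifier has risk $\pi_1(1-\gamma)$.

Choose $\gamma=2\varepsilon/\pi_1$, which is at most $\frac12$ for $\varepsilon\le1/C$. Every $\varepsilon$-optimal $\omega$ then satisfies $\langle\sigma,\hat\sigma(\omega)\rangle\le-m/2$. Lemma 3 with $N=nk$, $\pi_0=1/k$ and $c_0=\frac12$ gives $n\varepsilon^2\gtrsim m+\log(1/\delta)$. ∎

### Proof of Corollary 2

Choose pairwise disjoint balls in $[0,1]^d$, one for each $p\ge3$. Place the types of the degree-$p$ game inside the $p$th ball. Extend its functions $g^{(p)},\phi_1^{(p)},\phi_2^{(p)}$ smoothly, so that they vanish whenever a feature argument lies outside that ball.

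Multiply these three functions by a common constant $\epsilon_p>0$ that makes their $C^p$ norms at most $2^{-p}$, and sum over $p$. The sums are $C^\infty$, and (6) defines a symmetric $C^\infty$ externality. On the types of the $p$th game, the new potential is $\epsilon_p$ times the old one, so the equilibria are unchanged. Theorem 4 therefore gives $n\gtrsim\log p$ for every $p$, which no finite $n$ satisfies. ∎

## B Section 5 Proofs

### Proof of Proposition 1

Following Hossain et al., write the sum of all costs and pairwise externalities as $\frac1{k-1}\sum_{i<j}[c_i+c_j+\tau_{ij}]$. Each agent occurs in $k-1$ brackets. Condition (M) therefore holds if every bracket is $\mu$-strongly convex in $(a_i,a_j)$. The brackets separate over coordinates, so we consider one coordinate.

For the proportional model, put $u=a_{il}-x_{il}$ and $\tilde u=a_{jl}-x_{jl}$, both in $[-1,1]$. The Hessian is
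$$2\alpha I+2\beta\begin{pmatrix}\tilde u\\u\end{pmatrix}\begin{pmatrix}\tilde u&u\end{pmatrix}+2\beta u\tilde u\begin{pmatrix}0&1\\1&0\end{pmatrix}\succeq2(\alpha-\beta)I.$$
The corresponding coordinate of $\nabla_a\tau$ is $2\beta u\tilde u^2$, which varies by at most $2\beta$ as $\tilde u$ changes.

For the congestion model, let $f(u)=e^{-u^2}$, so that $f''\ge-2$ and $|f'|\le1$. The Hessian is
$$2\alpha I+\beta f''(a_{il}-a_{jl})\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq(2\alpha-4\beta)I.$$
The corresponding coordinate of $\nabla_a\tau$ is $\beta f'(a_{il}-a_{jl})$, which also varies by at most $2\beta$. Summing squares over the $d$ coordinates gives $G=2\beta\sqrt d$ in both models. ∎
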